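# Sharp Limits on Contraction Certificates for Sparse, Fully Actuated Monotone Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how conservative a stability constraint must be when it is used to identify a sparse monotone network. We consider Lipschitz networks of bounded degree, with one state and one free additive input per node, in which at most $d\ge2$ edges lying on directed cycles enter or leave any node. The weighted $\ell_1$ conditions of Revay, Umenberger and Manchester admit every $C^1$ network of this kind with contraction rate below $1/d$. We show that no convex set of stable implicit models satisfying their well-posedness and monotonicity conditions can raise this threshold. Without joint convexity it can be raised: a local certificate, computable in polynomial time for piecewise affine networks, reaches every threshold below $1/\sqrt d$, whatever the number of nodes. Unless NP = coNP, no certificate checkable in polynomial time reaches a threshold above $1/\sqrt d$. In both lower bounds the total degree is a constant that depends on $d$ and on the threshold.

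## I. Introduction

A model fitted to data from a stable system need not be stable. A common remedy is to search only among models that carry a stability certificate, at the risk of excluding the true system. In this paper we measure that risk for monotone networks

$$x_{t+1}=a(x_t)+u_{t+1},\qquad x_t,u_t\in\mathbb R^N. \tag{1}$$

Each node has a scalar state and an unrestricted input, which may represent a control, a disturbance or an equation error.

Revay, Umenberger and Manchester [1] proposed a model set that is:

1. guaranteed to contain only contracting, monotone models,
2. jointly convex in the model and its certificate,
3. verifiable at large scale.

It contains all stable positive linear systems, and they ask which nonlinear systems it leaves out [1, Sec. V-A]. We study how much better any other model set could do.

### A. Identification of Stable Models

The conditions in [1] build on the convex implicit parametrizations of Tobenkin, Manchester and Megretski [2]. Their scalability comes from separable contraction metrics, whose existence is studied in [3], [4]. We do not characterize the systems that have such metrics. Our lower bounds make no assumption about the form of the metric.

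### B. Joint Spectral Radius

The contraction rate of (1) is the joint spectral radius [5] of its Jacobians. For nonnegative matrices whose rows, or whose columns, vary independently, this quantity can be computed efficiently [6]. In a network neither independence need hold, because nodes share neighbours and combine their states nonlinearly.

For general nonnegative families, linear and quadratic Lyapunov functions are accurate within factors $N$ and $\sqrt N$ [7], [8]. Longer products and path-complete functions improve the accuracy [9]–[11]. These methods work from a list of the matrices, and a network can have exponentially many Jacobians. Tsitsiklis and Blondel [12] proved that approximation to arbitrary accuracy is NP-hard. We know of no earlier result giving the optimal approximation factor for sparse networks.

### C. Contributions

Let $\Delta$ bound the in- and out-degrees, and let $d$ bound them when only edges on cycles are counted. We find the best worst-case factor that can be lost in the contraction rate of (1).

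| Model set | Given $d$, over all fixed $\Delta$ | Given only $\Delta$ |
|---|---|---|
| Convex sets of admissible implicit models (Section II-C) | $d$ | $\Theta(\Delta)$, for node-wise models |
| Sets verifiable in polynomial time, if NP ≠ coNP | $\sqrt d$ (as an infimum) | $\Theta(\sqrt\Delta)$ |

The conditions of [1] attain the first row. The second row is attained by a new certificate. We also deduce that, for $d\ge6$ and unless NP = coNP, every verifiable set of polynomial-size stable models on the given graph has a constant equation error per node on some noiseless data.

## II. Preliminaries and Problem Setup

*Notation.* Inequalities between vectors or matrices are entrywise. We write $[n]=\{1,\dots,n\}$, $J$ for an all-ones matrix, $\rho$ for the spectral radius and $\|\cdot\|$ for the spectral norm.

### A. Network Structure

A *network* is a system (1) on a directed graph, where $a$ is globally Lipschitz and order-preserving, and $a^i$ depends only on the upstream neighbours of node $i$. A *feedback edge* is an edge that lies on a directed cycle.

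The class $\mathcal N(d,\Delta)$, with $d\ge2$, contains the networks with in- and out-degrees at most $\Delta$ and with at most $d$ feedback edges into, and at most $d$ out of, each node. A *source* is a node with no upstream neighbours and $a^i=0$.

A network is *additive* if $a^i(x)=\sigma^i\big(\sum_j f^{ij}(x^j)\big)$, with $f^{ij}$ nondecreasing and $\sigma^i$ an increasing bijection. Writing $(\sigma^i)^{-1}(x^i_{t+1}-u^i_{t+1})=\sum_jf^{ij}(x^j_t)$ gives the distributed model structure of [1].

For complexity statements, networks are *piecewise affine*. Each $a^i$ is given by a list of rational polyhedra and affine formulas.

### B. Contraction Rate

**Definition 1.** The *rate* $\alpha(a)$ is the infimum of those $\alpha>0$ for which there is a constant $c$ such that $|x_t-x'_t|\le c\,\alpha^t|x_0-x'_0|$ for all pairs of solutions with a common input. The network is *contracting* if $\alpha(a)<1$.

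Let row $i$ of $\nabla a(x)$ be the gradient of $a^i$ where it exists, and zero elsewhere. Let $A(x)$ retain only the entries of $\nabla a(x)$ on feedback edges. The following fact is standard.

**Lemma 1.** $\displaystyle\alpha(a)=\lim_{t\to\infty}\ \sup_{x_1,\dots,x_t}\|A(x_t)\cdots A(x_1)\|^{1/t}$.

*Proof.* See Appendix A. ∎

### C. Implicit Models

An implicit model is an equation $e(x_{t+1},u_{t+1})=f(x_t,u_t)$ with $e,f\in C^1$. Put $E=\partial e/\partial x$ and $F=\partial f/\partial x$. The conditions of [1, Theorem 1(a), (c), (e)] are

$$E+E^\top\succ\epsilon I\quad\text{for some }\epsilon>0, \tag{2}$$

$$F\ge0,\quad \partial f/\partial u\ge0,\quad E\text{ is a nonsingular M-matrix}, \tag{3}$$

$$\mathbf 1^\top(\alpha_0E-F)\ge0\quad\text{for some }\alpha_0\in(0,1), \tag{4}$$

imposed at all $(x,u)$. They successively ensure well-posedness, monotonicity and contraction.

A model is *node-wise* if $e^i$ depends only on $(x^i,u^i)$. It is *admissible* if it satisfies (2), and either satisfies (3) or is node-wise. Both the monotone $\ell_1$ and the monotone $\ell_2$ model sets in [1] consist of admissible models.

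A model *represents* $a$ if $e(a(x)+u',u')=f(x,u)$ for all $x,u,u'$. In that case

$$F(x,u)=E(a(x)+u',u')\,\nabla a(x). \tag{5}$$

### D. Problem Statement

A set of stable models has *conservatism* $\kappa$ on a class of networks if it contains a representation of every member with $\alpha(a)<1/\kappa$. We seek the least $\kappa$ under each of two requirements:

- **Convexity:** the set is a convex set of admissible pairs $(e,f)$. This covers linear parametrizations with convex constraints and any auxiliary variables.
- **Verifiability:** the set consists of contracting piecewise affine networks, and membership has a polynomial-size certificate that can be checked in polynomial time.

## III. Convex Model Sets

In this section we show that (2)–(4) have the least conservatism that convexity allows.

**Theorem 1.** Let $d\ge2$.

(a) Every $C^1$ network in $\mathcal N(d,\Delta)$ with $\alpha(a)<1/d$ has a node-wise representation satisfying (2)–(4).

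(b) Let $1\le\kappa<d$. There are $\Delta$ and finitely many additive $C^1$ networks $a_s\in\mathcal N(d,\Delta)$ on one graph, all with $\alpha(a_s)<1/\kappa$, with the following property. Whichever admissible representations $(e_s,f_s)$ are chosen, some convex combination of them has an exponentially unstable periodic solution.

*Proof.* See Appendix B. ∎

Part (a) applies the classical scaling by maximum cycle means [13], and its function $f$ need not be additive. Part (b) is the new statement, and it uses no complexity assumption. Each network in it is stabilized by a permutation that can be split between two layers in many ways. A convex set containing all the splittings also contains a model in which the permutation is partly undone.

## IV. Verifiable Model Sets

We now drop joint convexity. We first give a certificate with conservatism close to $\sqrt d$, and then a matching lower bound.

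### A. A Local Certificate

Fix a horizon $h$ and let $\mathcal M_h=\{A(x_h)\cdots A(x_1):x_1,\dots,x_h\in\mathbb R^N\}$. We search for positive numbers $v_i$ and $p_{ij}$ such that, for every $M\in\mathcal M_h$,

$$\sum_jM_{ij}\,p_{ij}\le\lambda\quad\forall i,\qquad\qquad\sum_i\frac{M_{ij}\,v_i}{p_{ij}}\le\lambda v_j\quad\forall j. \tag{6}$$

This is a weighted Schur test. Each inequality involves one row or one column of $M$, and hence only the dynamics within $h$ edges of one node. The constraints are convex in $(\log v,\log p)$. Let $\lambda_h$ be the infimum of the feasible $\lambda$.

**Theorem 2.**

(a) Every network in $\mathcal N(d,\Delta)$ satisfies

$$\alpha(a)\ \le\ \lambda_h^{1/h}\ \le\ (3\Delta^2)^{1/(2h)}\,\sqrt d\;\alpha(a). \tag{7}$$

(b) Fix $d$, $\Delta$ and $\kappa>\sqrt d$. There are a horizon $h$ and a polynomial-time algorithm that finds a rational solution of (6) with $\lambda<1$ for every piecewise affine $a\in\mathcal N(d,\Delta)$ with $\alpha(a)<1/\kappa$.

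*Proof.* See Appendix C. ∎

A horizon of order $\epsilon^{-1}\log\Delta$ therefore gives the factor $(1+\epsilon)\sqrt d$, independently of $N$.

The difficulty is that the worst rows and columns in (6) may occur at incompatible states. The proof joins a row to a column at each node and resolves conflicts by random priorities, a device familiar from independent-set algorithms [14]. This loses a factor $O(\Delta^2d^h)$ over $2h$ steps, which is the origin of the square root.

### B. A Matching Lower Bound

**Theorem 3.** Let $d\ge2$ and $1\le\kappa<\sqrt d$. There is a constant $\Delta$ such that it is NP-hard to distinguish

$$\alpha(a)>1\qquad\text{from}\qquad\alpha(a)<1/\kappa$$

for additive piecewise affine networks in $\mathcal N(d,\Delta)$. Unless NP = coNP, no verifiable model set has conservatism $\kappa$ on these networks.

*Proof.* See Appendix D. ∎

The reduction uses a constraint satisfaction problem to gate non-backtracking walks on a near-Ramanujan graph. When all gates are open, the walks grow at rate $d$. When only a small fraction can be open at any time, they grow at rate at most about $\sqrt d$. The use of expander walks to amplify approximation gaps is well known [15].

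## V. Discussion

### A. Bias of Identified Models

A network that is missing from a model set might still be approximated well. The next result rules this out. For a model $\hat a$ and data $(\tilde x_t,\tilde u_t)$, the equation error is

$$J_{ee}(\hat a)=\sum_{t=0}^{T-1}|\hat a(\tilde x_t)+\tilde u_{t+1}-\tilde x_{t+1}|^2.$$

**Corollary 1.** Assume NP ≠ coNP, and fix a verifiable set whose models have description length bounded by a polynomial in $N$. Below, a *candidate* is a member of this set on the same graph as $a$.

(a) For $d\ge2$ and $1/\sqrt d<\theta\le1$, there are $\Delta$ and infinitely many contracting additive $a\in\mathcal N(d,\Delta)$ for which no candidate satisfies

$$\hat a(x)-\hat a(x')\ge\theta\,\big(a(x)-a(x')\big)\quad\text{for all }x\ge x'.$$

(b) For $d\ge6$, there are constants $\Delta,T,c>0$ and infinitely many contracting additive $a\in\mathcal N(d,\Delta)$, each with a noiseless trajectory of length $T$ on which every candidate has $J_{ee}\ge cN$. The data entries are bounded independently of $N$.

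*Proof.* See Appendix E. ∎

The threshold in (a) is sharp. For rational $0<\theta<1/\sqrt d$, Theorem 2 certifies $\hat a=\theta a$ for every contracting piecewise affine $a\in\mathcal N(d,\Delta)$.

### B. Dependence on the Total Degree

In Theorems 1 and 3, $\Delta$ grows as $\kappa$ approaches its limit. If all edges are counted, the same orders persist, although our examples are then not additive.

**Proposition 1.**

(a) For every integer $m\ge5$ there are finitely many $C^1$ networks of rate at most $4/m$, on one graph with $\Delta\le4m$, with the following property. Any node-wise representations of them satisfying (2) have a convex combination with an exponentially unstable equilibrium.

(b) For every $\epsilon>0$ and all sufficiently large $\Delta$, it is NP-hard to distinguish $\alpha(a)>1$ from $\alpha(a)<(2+\epsilon)/\sqrt\Delta$ for piecewise affine networks in $\mathcal N(\Delta,\Delta)$.

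*Proof.* See Appendix F. ∎

Theorems 1(a) and 2 with $d=\Delta$ give the corresponding upper bounds.

### C. Scope

The certificate (6) remains sound when inputs are restricted, but its approximation guarantee refers to the fully actuated rate. Its running time is polynomial only for fixed $d,\Delta,h$, and we make no claim about its practical cost. The lower bounds concern models in the measured state coordinates, as in [1]. Theorem 1(b) does not cover models that are neither node-wise nor subject to (3).

## VI. Conclusion

For fully actuated monotone networks with scalar nodes and feedback degree $d$, the conditions of [1] lose a factor $d$ in the contraction rate in the worst case. No convex set of admissible stable models loses less. Giving up joint convexity reduces the loss to any factor above $\sqrt d$. A reduction below $\sqrt d$ for all bounded total degrees would imply NP = coNP.

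## Appendix

### A. Proof of Lemma 1

Every state sequence solves (1) for some input. For $\delta\ge0$ and $s\downarrow0$,

$$a(x+s\delta)\ge a(x)+s\nabla a(x)\delta-o(s),$$

where monotonicity handles the rows that are not differentiable. Since $a$ is monotone and Lipschitz, this inequality can be iterated. The solution from $x_0+s\delta$ thus exceeds $x_t$ by at least $s\nabla a(x_{t-1})\cdots\nabla a(x_0)\delta-o(s)$. So $\alpha(a)$ is at least the joint spectral radius of $\{\nabla a(x)\}$.

Conversely, $a(x)-a(x')=\bar A(x-x')$ for some $\bar A$ in the closed convex hull of this family. This follows by integration along the segment for almost all $(x,x')$, and by compactness for all. Taking the closed convex hull does not change the joint spectral radius.

Finally, ordering the strongly connected components makes all $\nabla a(x)$ block triangular, with diagonal part $A(x)$. Deleting the off-diagonal blocks does not change the joint spectral radius [5, Ch. 1]. ∎

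### B. Proof of Theorem 1

*Part (a).* Let $\bar A_{ij}=\sup_x\nabla a(x)_{ij}$. A different state may be used at each step in Lemma 1, so the product of $\bar A$ along a cycle of length $\ell$ is at most $\alpha(a)^\ell$.

Choose $\beta>\alpha(a)$ and $\eta>0$ with $\alpha_0:=(d+\eta\Delta)\beta<1$. Give the edge $j\to i$ weight $\bar A_{ij}/\beta$ if it is a feedback edge, and $\bar A_{ij}/(\eta\beta)$ otherwise. No cycle has product above one. Hence the largest product $w_j$ along a walk from $j$, including the empty walk, is finite and at least one.

By construction, $w_i\bar A_{ij}\le\beta w_j$ on feedback edges and $w_i\bar A_{ij}\le\eta\beta w_j$ on the others. Thus $w^\top\nabla a(x)\le\alpha_0w^\top$. With $W=\operatorname{diag}(w)$, the functions $e=W(x-u)$ and $f=Wa(x)$ satisfy (2)–(4).

For part (b) we use the following lemma.

**Lemma 2.** For each $s\in\{\pm1\}^n$ let $w_s\in\mathbb R^n$ be a positive vector. There is a probability vector $(\mu_s)$ with $\sum_s\mu_s\,s_k\,w_{s,k}=0$ for every $k$.

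*Proof.* Otherwise, by separation, some $z$ satisfies $\sum_kz_ks_kw_{s,k}>0$ for all $s$. Choosing $s$ with $z_ks_k\le0$ for every $k$ gives a contradiction. ∎

*Construction.* Choose $\gamma\in(1/d,1/\kappa)$. Put $D=d^L$ and $P=L+3$, with $L\ge1$ so large that

$$\gamma\,2^{1/P}<1/\kappa,\qquad\gamma^PD/4>1. \tag{8}$$

There is one source, with state $y$, and a ring of $P$ layers with states $z_0,\dots,z_{P-1}\in\mathbb R^D\otimes\mathbb R^D$. The nodes of a layer are indexed by $(r,c)\in[D]^2$.

Let $H_\ell=I_{d^{\ell-1}}\otimes J_d\otimes I_{d^{L-\ell}}$, so that $H_L\cdots H_1=J_D$. Take $\sigma\in C^1$ with $1/D\le\sigma'\le1$, $\sigma'(0)=1$, and $\sigma'=1/D$ outside $(-1,1)$.

Let $s$ assign a sign to each pair $r<c$. Let $\Pi_s$ exchange $(r,c)$ and $(c,r)$ for the pairs with sign $+1$. Then $\Pi_{-s}\Pi_s=\Pi$, the full transposition, for every $s$. The map $a_s$ is

$$\begin{aligned}
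z_\ell^+&=\gamma\,(I\otimes H_\ell)\,z_{\ell-1},\qquad\ell=1,\dots,L,\\
z_{L+1}^+(r,c)&=\gamma\,\big[\sigma(\tanh z_L(r,c)+y-4r)-\sigma(-4r)\big],\\
z_{L+2}^+&=\gamma\,\Pi_sz_{L+1},\qquad z_0^+=\gamma\,\Pi_{-s}z_{L+2}.
\end{aligned}$$

These networks are additive and satisfy $a_s(0)=0$. The union of their graphs has feedback degree $d$. Call the nodes of layers $L+2$ and $0$ *switches*.

*The networks contract.* Let $G$ be diagonal, with $G_{rr}=1$ if $|y-4r|<2$ and $G_{rr}=1/D$ otherwise. Then $\operatorname{tr}G\le2$, and the Jacobian of one trip around the ring from layer $0$ is at most $\gamma^P\Pi(G\otimes J)$. For two trips,

$$\Pi(G'\otimes J)\,\Pi(G\otimes J)=JG\otimes G'J.$$

Since $JGJ=(\operatorname{tr}G)J$, the entries after $2n$ trips are at most $\gamma^{2nP}4^n$. Lemma 1 and (8) give $\alpha(a_s)\le\gamma2^{1/P}<1/\kappa$.

*Switch columns of $E$ are diagonal.* Let $(e_s,f_s)$ be admissible representations, and let $i$ be a switch. We claim that column $i$ of $E_s(0,0)$ has only one nonzero entry, a diagonal entry $w_{s,i}>0$. Positivity follows from (2), and the rest is immediate for a node-wise model.

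Otherwise (3) holds. In $a_s$, node $i$ copies a node $j$ that affects no other node. By (5), column $j$ of $F_s(0,0)$ is $\gamma$ times column $i$ of $E_s(0,0)$. The former is nonnegative and the latter has nonpositive off-diagonal entries. This proves the claim.

*The convex combination.* Apply Lemma 2 to the weights of the nodes $(r,c)$ with $r<c$ in layer $L+2$. Let $(\bar e,\bar f)=\sum_s\mu_s(e_s,f_s)$. It satisfies (2), so it is well-posed.

For any $r\in[D]$, consider the periodic sequence with all $z_\ell=0$, with $y_t=4r$ when $t\equiv L\pmod P$, and with $y_t=0$ otherwise. The input that produces it is the same for all $a_s$. It is therefore a solution of $(\bar e,\bar f)$.

Follow a differential $\delta_t$ that lies in layer $0$ at time $0$. During the first $L+1$ steps, $\nabla a_s(x_t)\delta_t$ does not depend on $s$. By (5), the combination propagates $\delta_t$ exactly as every $a_s$ does.

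During the last two steps, $x_t=x_{t+1}=u_{t+1}=0$. By (5) and the claim, $\delta_{t+1}$ is supported on the next layer, where

$$\delta_{t+1}^i=\frac{\sum_s\mu_sw_{s,i}\,(\nabla a_s(0)\delta_t)^i}{\sum_s\mu_sw_{s,i}}. \tag{9}$$

On a pair $(r',c),(c,r')$ with $r'<c$, each of these steps is $\gamma$ times a row-stochastic matrix that does not depend on $r$. By the choice of $\mu$, the first has the form

$$\begin{pmatrix}1/2&1/2\\1-\theta&\theta\end{pmatrix}.$$

One of its columns has both entries at least $1/2$. Left multiplication by a stochastic matrix preserves this property. So if $\gamma^2X$ is the product of the two steps, then $X$ has a diagonal entry of at least $1/2$ in each pair. Its diagonal entries at the nodes $(c,c)$ equal one. Hence $\operatorname{tr}X\ge D^2/4$.

Now choose $r$ such that the numbers $\xi_c=X_{(r,c),(r,c)}$ sum to at least $D/4$. The monodromy matrix leaves layer $0$ invariant and is nonnegative there. Its principal submatrix on the nodes $(r,\cdot)$ dominates $\gamma^P\xi\mathbf 1^\top$. Its spectral radius is thus at least $\gamma^PD/4>1$. ∎

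### C. Proof of Theorem 2

Let $\mathcal C$ be the set of matrices whose $k$th column lies, for each $k$, in the closed convex hull of the $k$th columns of matrices in $\mathcal M_h$. Define $\mathcal R$ in the same way using rows.

**Lemma 3.** For all $C\in\mathcal C$ and $R\in\mathcal R$, we have $\rho(CR)\le3\Delta^2d^h\alpha(a)^{2h}$.

*Proof.* By continuity we may assume that all the convex combinations are finite. For each node $k$, take a random state sequence $\xi^k=(\xi^k_1,\dots,\xi^k_{2h})$ with independent halves, such that:

- row $k$ of $A(\xi^k_h)\cdots A(\xi^k_1)$ has expectation $R_{k\cdot}$;
- column $k$ of $A(\xi^k_{2h})\cdots A(\xi^k_{h+1})$ has expectation $C_{\cdot k}$.

For a walk $\pi=(i_0,\dots,i_{2h})$ along feedback edges, call $i_h$ its *centre*. Put $\omega_\pi(x)=\prod_{t=1}^{2h}A(x_t)_{i_ti_{t-1}}$. Then

$$(CR)_{ij}=\sum_{\pi:\,j\to i}\mathbb E\,\omega_\pi(\xi^{i_h}). \tag{10}$$

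The weight $\omega_\pi(x)$ depends only on the coordinates $x_t^m$ with $m$ upstream of $i_t$. Say that the centre of $\pi$ *claims* these coordinates.

A node $m$ has at most $\Delta$ downstream neighbours. Each of them is compatible, at position $t$, with at most $d^{|t-h|}$ centres. So the number of centres that claim some coordinate needed by a given walk is at most

$$\sum_{t=1}^{2h}\Delta^2d^{|t-h|}=\Delta^2\,\frac{d+1}{d-1}\,(d^h-1)\le K:=3\Delta^2d^h.$$

Order the nodes uniformly at random, independently of the $\xi^k$. Define a single sequence $x$ by copying each coordinate from $\xi^k$, where $k$ is its earliest claimant. Set unclaimed coordinates to zero.

With probability at least $1/K$, the centre of $\pi$ precedes all other claimants of its coordinates. In that event $\omega_\pi(x)=\omega_\pi(\xi^{i_h})$. All weights are nonnegative, so (10) gives

$$\mathbb E\,[A(x_{2h})\cdots A(x_1)]\ge CR/K.$$

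Multiplying $n$ independent copies bounds $(CR/K)^n$ by an average of products of length $2hn$. Taking norms and $n$th roots, Lemma 1 gives the result. ∎

*First inequality in (7).* If (6) holds, then Cauchy–Schwarz gives

$$\sum_iv_i(M\delta)_i^2\le\sum_iv_i\Big(\sum_jM_{ij}p_{ij}\Big)\Big(\sum_j\frac{M_{ij}\delta_j^2}{p_{ij}}\Big)\le\lambda^2\sum_jv_j\delta_j^2$$

for all $M\in\mathcal M_h$. By Lemma 1, $\alpha(a)^h\le\lambda$.

*Second inequality in (7).* Fix $\epsilon>0$. Choose $C\in\mathcal C+\epsilon J$ and $R\in\mathcal R+\epsilon J$ to maximize $\lambda=\rho(Q)$, where $Q_{ij}=\sqrt{C_{ij}R_{ij}}$. Let $l,r>0$ be left and right Perron vectors of $Q$. The derivative of the Perron root in a direction $\dot Q$ is $l^\top\dot Qr/l^\top r$.

Let $M\in\mathcal M_h$. Moving row $i$ of $R$ towards row $i$ of $M+\epsilon J$ cannot increase $\lambda$. Hence

$$\sum_j(M_{ij}+\epsilon-R_{ij})\sqrt{C_{ij}/R_{ij}}\;r_j\le0.$$

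This inequality and its counterpart for column $j$ of $C$ yield

$$\sum_jM_{ij}\sqrt{C_{ij}/R_{ij}}\;r_j\le\lambda r_i,\qquad\sum_il_iM_{ij}\sqrt{R_{ij}/C_{ij}}\le\lambda l_j.$$

These are the constraints (6) for

$$p_{ij}=\sqrt{C_{ij}/R_{ij}}\;r_j/r_i,\qquad v_i=l_i/r_i. \tag{11}$$

Therefore $\lambda_h\le\rho(Q)$.

We next use the known inequality $\rho(Q)^2\le\rho(CR)$; see [16, Theorem 3.1]. To verify it, let $y,z$ be Perron vectors of $CR$ and $RC$. Cauchy–Schwarz gives $(Q^2)_{ij}\le\sqrt{(CR)_{ij}(RC)_{ij}}$, and then $Q^2\sqrt{yz}\le\rho(CR)\sqrt{yz}$ entrywise. Letting $\epsilon\to0$ and applying Lemma 3 proves (7).

*Part (b).* Choose $h$ with $\sqrt3\,\Delta(\sqrt d/\kappa)^h\le1/8$. A row or column of $M$ depends on the affine pieces used at a bounded number of (time, node) pairs. Enumerate these choices. By linear programming, keep those whose pieces have a common interior point at each time. Rows and columns at boundary states are dominated by the ones kept. Thus (6) becomes an explicit list of polynomial length.

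Elsner's bound [17] states that each eigenvalue of $Y$ is within $(\|X\|+\|Y\|)^{1-1/N}\|X-Y\|^{1/N}$ of an eigenvalue of $X$. Hence some $\epsilon$ with polynomially bounded $\log(1/\epsilon)$ gives $\lambda\le1/4$ in the argument above.

The ratio of two entries of a Perron vector of $Q$ is at most $\max Q_{ij}/\min Q_{ij}$. After normalization, the variables (11) therefore have polynomially bounded logarithms. Changing each logarithm by at most $1/3$ preserves (6) with $\lambda=3/4$. This convex feasible set thus contains a cube of constant side inside a box of polynomial side. The ellipsoid method, followed by rounding, finds a rational solution with $\lambda<1$. ∎

### D. Proof of Theorem 3

We use two published results.

**Label cover** [18]–[20]. For every $\eta>0$ there are constants $q,\Delta_0$ for which the following problem is NP-hard. The input is a bipartite graph of degree at most $\Delta_0$, with a set $\mathcal L_{vw}\subseteq[q]^2$ of allowed label pairs for each edge. One must distinguish *satisfiable* instances, in which some labelling satisfies every edge, from *$\eta$-sound* instances, in which no labelling satisfies more than a fraction $\eta$. We may assume that there are no isolated vertices and, by taking disjoint copies, that the instance is large.

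**Expanders** [21, Theorem 1.3], building on [22]. Fix $k\ge3$ and $\epsilon>0$. For every sufficiently large even $n$, one can construct in deterministic polynomial time a $k$-regular graph on $n$ vertices whose eigenvalues, except the top one, have modulus at most $2\sqrt{k-1}+\epsilon$.

*Constants.* Take any rational $\gamma$ with $1/d<\gamma<1/(\kappa\sqrt d)$, and then $\beta$ with $\sqrt d<\beta<1/(\kappa\gamma)$. Choose $h\ge2$ such that

$$\gamma\,\big(14+2h(d+1)\beta^{h-1}\big)^{1/h}<1/\kappa. \tag{12}$$

Put $\eta=d^{-h}$, $K=2/\eta$ and $\tau=1/(4d)$. Take a label cover instance with parameter $\eta$.

*Reading labels from real states.* For $k=0,\dots,K-1$, let $g_k:\mathbb R\to[1,q]$ be the continuous staircase that rises linearly from $b$ to $b+1$ on $[b+k/K,\,b+(k+1)/K]$, for $b=1,\dots,q-1$, and is locally constant elsewhere. These functions have three properties:

- $g_k(b)=b$ for $b\in[q]$.
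- For each real $y$, at most one of the values $g_k(y)$ is not an integer.
- For each real $y$, the integer values $g_k(y)$ form a list of at most two labels.

*The network.* A *test* is a pair consisting of a label cover edge $vw$ and an index $k$. Identify the $n$ tests with the vertices of a $(d+1)$-regular expander whose nontrivial eigenvalues have modulus at most $\beta+d/\beta$. This is possible because $n$ is even and $\beta+d/\beta>2\sqrt d$.

The network has a source $y_v$ for each label cover vertex, and a node for each *arc* (oriented edge) of the expander. Put $B_{ij}=1$ if arc $i$ starts where arc $j$ ends and is not its reversal, and $B_{ij}=0$ otherwise. All row and column sums of $B$ equal $d$.

Each arc carries the test at its tail. For an arc $i$ with test $(vw,k)$, set

$$a^i=\gamma\,\sigma_{vw}\Big(\sum_jB_{ij}\operatorname{sat}(x^j)+q\,g_k(y_v)+g_k(y_w)\Big). \tag{13}$$

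Here $\operatorname{sat}$ clips to $[-\tau,\tau]$, so the sum over $j$ lies in $[-1/4,1/4]$. The function $\sigma_{vw}$ is continuous and vanishes at zero. It has slope $1$ within distance $1/3$ of the integers $qb+c$ with $(b,c)\in\mathcal L_{vw}$, and slope $\eta$ elsewhere. Note that $(b,c)\mapsto qb+c$ is injective on $[q]^2$.

The network is additive and lies in $\mathcal N(d,\Delta)$ with $\Delta=(d+1)K\Delta_0$.

*Satisfiable instances.* Set the sources to a satisfying labelling and the arcs to zero. The block of $A$ on the arcs is then $\gamma B$, so $\alpha(a)\ge\gamma d>1$.

*Sound instances.* Fix any state. Call a test *closed* if $g_k(y_v)$ and $g_k(y_w)$ are integers forming a pair outside $\mathcal L_{vw}$, and *open* otherwise.

At most a fraction $2/K=\eta$ of the tests see a non-integer. At most a fraction $4\eta$ see an allowed pair, since otherwise choosing a random label from each list would satisfy more than a fraction $\eta$ of the edges in expectation.

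Let $G$ be diagonal, with entry $1$ on arcs carrying open tests and $\eta$ on the others. On the arcs,

$$A(x)\le\gamma\,GB,\qquad0\le G\le I,\qquad\operatorname{tr}G\le6\eta(d+1)n. \tag{14}$$

Let $W_m$ be the matrix counting non-backtracking walks of length $m$ between vertices of the expander. Then $W_1$ is its adjacency matrix, $W_2=W_1^2-(d+1)I$, and $W_{m+1}=W_1W_m-dW_{m-1}$ for $m\ge2$.

For a nontrivial eigenvalue $\nu$ of $W_1$, the roots $\zeta_1,\zeta_2$ of $\zeta^2-\nu\zeta+d$ have modulus at most $\beta$. The corresponding eigenvalue of $W_m$ is $s_m-s_{m-2}$, where $s_m=\sum_{j=0}^m\zeta_1^j\zeta_2^{m-j}$ and $s_{-1}=0$. Consequently

$$W_{h-1}=\frac{(d+1)d^{h-2}}{n}J+Z,\qquad\|Z\|\le2h\beta^{h-1}.$$

Let $S$ and $H$ be the vertex–arc incidence matrices of tails and heads. Both have norm $\sqrt{d+1}$. Deleting the first and last arcs of a walk shows that $B^h\le S^\top W_{h-1}H$. For any $G,G'$ as in (14), it follows that

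$$\|G'^{1/2}B^hG^{1/2}\|\le6\eta(d+1)^2d^{h-2}+(d+1)\|Z\|\le14+2h(d+1)\beta^{h-1}.$$

In a long product of matrices $\gamma G_tB$, keep every $h$th factor $G_t$ and bound the others entrywise by $I$. Split each retained factor into two square roots. The last inequality, Lemma 1 and (12) then give $\alpha(a)<1/\kappa$.

Finally, a verifiable set with conservatism $\kappa$ would contain the network of every sound instance and of no satisfiable instance. Its certificates would place a coNP-hard problem in NP. ∎

### E. Proof of Corollary 1

Use the networks (13) with $\kappa=1$, so that sound instances give contracting networks.

Let $\hat a$ be a network on the same graph. Call a nonempty set $U$ of arcs *persistent* if the following holds for every $i\in U$ and every allowed label pair at its two sources: starting with all arcs at zero, raising those in $U$ to $\tau$ raises $\hat a^i$ by at least $\tau$. This property can be checked in polynomial time.

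If the instance is satisfiable and $U$ is persistent, then $\hat a$ is not contracting. To see this, let $x$ have a satisfying labelling on the sources and zero on the arcs, and apply the constant input $x-\hat a(x)$. The solution from $x$ stays at $x$. By monotonicity, the solution from $x+\tau\mathbf 1_U$ stays at or above $x+\tau\mathbf 1_U$.

A candidate, its certificate and a persistent set therefore prove that the instance is not satisfiable. Since NP ≠ coNP, infinitely many networks of sound instances have no candidate with a persistent set.

*Part (a).* Take $1/(\theta d)<\gamma<1/\sqrt d$. The stated inequality would make the set of all arcs persistent, because $\theta\gamma d\tau>\tau$.

*Part (b).* For $d\ge6$ we may take $\gamma<1/\sqrt d$ with $\gamma\lfloor d/2\rfloor>1$. Put $\epsilon=\tau(\gamma\lfloor d/2\rfloor-1)/2$.

Number the arcs entering each expander vertex from $1$ to $d+1$. For $I\subseteq[d+1]$ and $b,b'\in[q]$, form the state with all left sources at $b$ and all right sources at $b'$. In this state the arcs numbered in $I$ have value $\tau$, and the others have value zero. Choose inputs so that the trajectory visits these $T=2^{d+1}q^2$ states and then zero. The data are bounded, and each arc sees every upstream pattern in $\{0,\tau\}^d\times[q]^2$.

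Suppose that $J_{ee}(\hat a)<\epsilon^2n/2$. Then fewer than $n/2$ arcs ever have a residual larger than $\epsilon$ in modulus. Delete their underlying edges from the expander, leaving more than $dn/2$ edges. Repeatedly deleting vertices of degree at most $d/2$ leaves a nonempty subgraph of minimum degree greater than $d/2$.

Let $U$ be its set of arcs. Each has at least $\lfloor d/2\rfloor$ upstream arcs in $U$. The required increase is thus at least $\gamma\lfloor d/2\rfloor\tau-2\epsilon=\tau$, so $U$ is persistent. Since $N\le(d+2)n$, the result follows with $c=\epsilon^2/(2d+4)$. ∎

### F. Proof of Proposition 1

*Part (a).* Take nodes $(b,c)\in[m]^2$ and sources $y_c,y'_c$ for $c\in[m]$. Let $\phi:\mathbb R\to[0,1]$ be $C^1$, supported in $(-1/2,1/2)$, with $\phi(0)=1$. With $\gamma=4/m$, set

$$a^{(b,c)}=\gamma\,\phi(y_c-b)\tanh\Big(\sum_{b'}x^{(b',b)}\Big)+\gamma\|\phi'\|_\infty\,(y_c+y'_c).$$

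This map is monotone. Since $\sum_b\phi(y_c-b)\le1$, its feedback Jacobians have gain at most $\gamma$ in the norm $\max_c\sum_b|\delta^{(b,c)}|$. Hence $\alpha(a)\le\gamma$.

Let $a_s=\Pi_s\circ a\circ\Pi_s$, with $\Pi_s$ as in Appendix B and fixing the sources. In $a_s$, node $(b,c)$ plays the *role* of either $(b,c)$ or $(c,b)$. In the union graph it is adjacent only to sources and nodes that share an index with it, so $\Delta\le4m$.

For $r\in[m]$, let $x^{(r)}$ have $y_c=r=-y'_c$ for all $c$, and zero elsewhere. Then $a_s(x^{(r)})=0$, so $x^{(r)}$ is a common equilibrium for the input $u=x^{(r)}$. For node-wise models, the diagonal entries $w_{s,i}$ of $E_s$ at non-source nodes do not depend on $r$. The corresponding Jacobian rows of a convex combination are weighted averages, as in (9).

By Lemma 2, choose the combination so that each node $(b,c)$ with $b<c$ gives weight $1/2$ to each role. In every pair, some role then has weight at least $1/2$ at both nodes. Call such roles, and the roles $(c,c)$, *dominant*. For some $r$, the set $I$ of those $c$ with $(r,c)$ dominant has at least $(m+1)/2$ elements.

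Let $\delta$ be the indicator of the nodes $(r,c)$ and $(c,r)$ with $c\in I$. It is fixed by every $\Pi_s$. The nonnegative Jacobian $\bar A$ of the combination at $x^{(r)}$ satisfies

$$\bar A\delta\ge\tfrac12\gamma|I|\,\delta\ge(1+1/m)\,\delta.$$

Hence $\rho(\bar A)>1$.

*Part (b).* We use the standard replacement of variables by expanders [23]. Put $k=2\lceil\Delta^{3/4}\rceil$, $m=\Delta-2k$ and $\gamma=1/(m-1)$. Take a label cover instance with $\eta=1/k$, and repeat each edge a sufficiently large even constant number of times.

Identify the resulting edges with the vertices of an $m$-regular expander, with adjacency matrix $B$ and nontrivial eigenvalues of modulus at most $2\sqrt m$. These are the non-source nodes. Replace each label cover vertex $v$, of degree $n_v$, by $n_v$ sources. Join them to the $n_v$ edges at $v$ using the adjacency matrix of a $k$-regular expander with nontrivial eigenvalues of modulus at most $2\sqrt k$.

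The node $i=vw$ now reads a vector $y\in\mathbb R^{2k}$ of source states. Call $(b\mathbf 1,c\mathbf 1)$ *accepted* if $(b,c)\in\mathcal L_{vw}$. Let $\phi^i(y)=\max\{0,\,1-3\operatorname{dist}_\infty(y,\text{accepted vectors})\}$, and set

$$a^i=\gamma\min\Big\{\sum_jB_{ij}\operatorname{sat}(x^j),\ \phi^i(y)\Big\}+3\gamma\,\mathbf 1^\top y,$$

where $\operatorname{sat}$ now clips to $[0,1/m]$. This network is monotone, piecewise affine and of degree at most $\Delta$. For a satisfiable instance the feedback Jacobian $\gamma B$ is attained, so $\alpha(a)>1$.

For a sound instance, round each source to a nearest label. Row $i$ of $A(x)$ vanishes unless its rounded vector is accepted. Suppose that a label occupies a fraction $\mu\le1/2$ of the sources of $v$. By the spectral bound and Chebyshev's inequality, the fraction of edges at $v$ that see only this label there is at most

$$\frac4k\cdot\frac{\mu(1-\mu)}{(1-\mu)^2}\le\frac{8\mu}k.$$

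Sum this over all labels other than a most frequent one, on both sides of the bipartite graph. The most frequent labels satisfy at most a fraction $1/k$ of the edges. So at most a fraction $17/k$ of the non-source nodes have accepted vectors.

Let $G,G'$ be the diagonal projections onto two such sets of nodes. Then $\|G'BG\|\le17m/k+2\sqrt m$. Since $A(x)\le\gamma GB$ and $G^2=G$, Lemma 1 gives

$$\alpha(a)\le\frac{17m/k+2\sqrt m}{m-1}=\frac{2+o(1)}{\sqrt\Delta}.\qquad∎$$
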